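\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Px}{\mathbb{P}_{\mathbf{x}}}
\newcommand{\Py}{\mathbb{P}_{\mathbf{y}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Weighted sampling, exact likelihood and optimal Bahadur slopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the best Bahadur slope that arbitrary functions of a weighted empirical measure can guarantee, when the weights are i.i.d., the sample points are deterministic, and the hypotheses specify only the limit distribution of the points. For two equivalent distributions and any law of the weights, this slope is twice a divergence. Its divergence function is obtained from the Chernoff function of the weights by replacing linear functions with additive ones. The two functions agree for weights with a density or with rational values; for finitely valued weights they agree if and only if the values are commensurable. On any given compact interval of $(0,\infty)$ around $1$, every $C^3$ divergence function with positive second derivative arises, up to a constant factor, from a bounded weight. This includes the Cressie--Read functions with index in $(1,2)$, which are not Chernoff functions.
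\end{abstract}

\section{Motivation and context}

Under weighted sampling the points $x_1,\dots,x_n$ are fixed and one observes
\[
P_n^W:=\frac1n\sum_{i=1}^nW_i\delta_{x_i},
\]
where the $W_i$ are independent copies of a variable $W$. Broniatowski and Cao \cite{BC} attach to this scheme the divergence $\phi^W$ generated by the Chernoff function $\varphi^W$ of $W$, and they give it two roles. It governs the probability that a simulated weighted measure falls in a fixed small neighborhood of the observed one, and so it serves as a likelihood criterion. It also provides a test with Bahadur slope $2\phi^W$, which they find optimal among continuous functionals of $P_n^W$.

Both roles depend on a topology. Under i.i.d. sampling this is harmless, because the Sanov rate is also the rate of the exact likelihood ratio, and the latter bounds the slope of every test \cite{Bahadur,Ragha}. We ask how much can be gained under weighted sampling when neighborhoods and continuity are given up. The answer comes in three steps.

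We first compute the rate of the exact likelihood. The mass of $nP_n^W$ at a point is a sum of weights, and what is unknown is the number of its terms. The problem is therefore to compare two convolution powers of the law of $W$. Theorem \ref{thLR} does so for an arbitrary law, singular or not, under a necessary congruence condition and away from the endpoints of the domain of the rate. The rate is
\begin{equation}\label{psi}
\psi^W(x):=\sup_{\chi}\left\{xE\chi(W)-\log Ee^{\chi(W)}\right\},\qquad x>0,
\end{equation}
where $\chi$ ranges over the integrable functions such that $\chi(W_1+\dots+W_m)=\chi(W_1)+\dots+\chi(W_m)$ almost surely for all $m$. Keeping only the linear functions gives back $\varphi^W$.

We next test a limit distribution $P$ of the points against an equivalent one $Q$. The supremum of the slopes guaranteed by all statistics is $2\int\psi^W(dQ/dP)\,dP$ (Theorem \ref{thB}). Hence the slope of \cite{BC} cannot be improved when $W$ has a density or rational values. It can be improved whenever $W$ takes finitely many values which are not commensurable, and for Mammen's wild bootstrap weights the optimal slope is infinite.

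We finally ask which criteria arise in this way. Chernoff functions are analytic near $1$ and miss part of the Cressie--Read family. In contrast, on a compact interval $\psi^W$ may be any $C^3$ divergence function $\varphi$ with $\varphi''>0$ and $\varphi''(1)>1$, for a bounded $W$ with mean and variance $1$ (Theorem \ref{thU}).

Large deviations of weighted empirical measures are studied in \cite{BB,Najim,TW}. The likelihood interpretation and the Bahadur comparisons of \cite{BC} are developed further in \cite{B17,B21}. Broniatowski and Stummer \cite{BS1} investigate which divergence functions are Chernoff functions, and in \cite{BS2} they reach other divergences by inserting a correcting factor in the simulated expectation. These works concern probabilities of fixed sets. To our knowledge the rate of the exact likelihood ratio of $P_n^W$ has not been identified for general weights.

Several of our tools have a history. The functions $e^\chi$ are positive, possibly unbounded, versions of the generalized characters of \v{S}re\u{\i}der \cite{Sreider}, and the link between Cauchy's equation and sums as sufficient statistics appears in \cite{DF}. Subadditivity of entropy under convolution is classical for random walks on groups \cite{KV}, where homomorphisms to $\R$ have also been built from asymptotic quantities \cite{EK}. Fritz \cite{Fritz} compares large convolution powers in the stochastic order by means of continuous homomorphisms. Here the comparison is between densities, and continuous homomorphisms do not suffice.

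\subsection{Notation}

\subsubsection{Divergences}

The space $S$ is Polish. A \emph{divergence function} is a lower semicontinuous convex function $\varphi:(0,\infty)\to[0,\infty]$ with $\varphi(1)=0$. Its domain is the interval where it is finite. For equivalent probability measures $Q,P$ on $S$ we put $\phi(Q,P):=\int\varphi(dQ/dP)\,dP$. The Cressie--Read functions are
\[
\varphi_\gamma(x):=\frac{x^\gamma-\gamma x+\gamma-1}{\gamma(\gamma-1)}\quad(\gamma\ne0,1),\qquad\varphi_1(x):=x\log x-x+1,
\]
and $KL(Q,P)$ is the Kullback--Leibler divergence of $Q$ with respect to $P$. The mass of a positive measure $\nu$ is $|\nu|$. The symbol $d\nu/d\nu'$ always denotes the density of the absolutely continuous part of $\nu$.

\subsubsection{Weights}

Let $\mu$ be the law of $W$. Powers of measures are convolution powers, so that $\mu^m$ is the law of $Y_m:=W_1+\dots+W_m$ and $\mu^0=\delta_0$. We call $W$ \emph{standard} if it satisfies the assumptions of \cite{BC}: $EW=\Var W=1$, and $M(t):=\log Ee^{tW}$ is finite near $0$. Its Chernoff function is then $\varphi^W(x):=\sup_t\{tx-M(t)\}$, with divergence $\phi^W$. Unless $W$ is said to be standard, its law is arbitrary.

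The integers $l-m$ such that $\mu^l$ and $\mu^m$ are not mutually singular form a subgroup of $\mathbb{Z}$, since
\[
\mu^{l+l'}\wedge\mu^{m+m'}\ge(\mu^l\wedge\mu^m)*(\mu^{l'}\wedge\mu^{m'}).
\]
We write this subgroup as $d\mathbb{Z}$ with $d\ge0$ and call $d$ the \emph{period}. For instance $d=1$ if $W$ has an atom at $0$.

\subsubsection{Additive functions}\label{secadd}

A Borel function $\chi:\R\to\R$ is \emph{additive} for $W$ if $E|\chi(W)|<\infty$ and
\[
\chi(Y_m)=\sum_{i=1}^m\chi(W_i)\quad\text{a.s., for every }m\ge0.
\]
We write $E\chi:=E\chi(W)$ and $\Lambda(\chi):=\log Ee^{\chi(W)}$, so that $\int e^\chi d\mu^m=e^{m\Lambda(\chi)}$. Formula (\ref{psi}), with the supremum over all additive functions, defines a divergence function; the value at $1$ is $0$ by Jensen's inequality. The corresponding divergence is denoted $\Psi^W$. For standard $W$ the linear functions are additive, whence $\psi^W\ge\varphi^W$.

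If $W$ is discrete, an additive function is a homomorphism on the semigroup generated by the atoms. It thus extends to a $\mathbb{Q}$-linear map on their rational span. Conversely any such map, set equal to $0$ outside this countable span, is additive as soon as $E|\chi(W)|<\infty$.

\subsubsection{Designs and statistics}

A \emph{$P$-design} is a triangular array $\mathbf{x}=(x_{i,n})_{i\le n}$ in $S$ whose empirical measures converge weakly to $P$. The law of $P_n^W$ built on its $n$-th row is $\Px$. A \emph{statistic} is a sequence $T=(T_n)$ of extended real functions of a finitely supported signed measure, each being Borel in the masses when the points are fixed. It is evaluated at $P_n^W$; the design itself is not observed.

\section{Exact likelihood under simple weighting schemes}

\subsection{Poisson weights}

Suppose that a point occurs $m\sim nq$ times in the design, whereas a hypothesis predicts $l\sim np$ occurrences. If $W$ is Poisson with mean $1$, the likelihood ratio is $e^{m-l}(l/m)^{Y_m}$. It decays with exponent $p\varphi_1(q/p)$, and $\varphi_1$ is indeed the Chernoff function of $W$.

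Now let $W=a_1N_1+a_2N_2$ be standard, where $N_1,N_2$ are independent Poisson variables with means $\lambda_1,\lambda_2>0$ and $a_1/a_2$ is irrational. The sum $Y_m$ determines both Poisson totals, and the exponent becomes $(\lambda_1+\lambda_2)\,p\varphi_1(q/p)$. The Cauchy--Schwarz inequality gives $\lambda_1+\lambda_2>1$. Since $(\varphi^W)''(1)=1$, the exact likelihood is no longer governed by $\varphi^W$.

\subsection{Mammen's weights}\label{secMammen}

Once shifted to have mean $1$, the weights of \cite{Mammen} take the values $(3\pm\sqrt5)/2$ with probabilities $(5\mp\sqrt5)/10$. They are standard. Here $2Y_m=3m+k\sqrt5$ with an integer $|k|\le m$, so that $Y_m$ determines $m$. Thus $d=0$, and $P_n^W$ determines the unweighted empirical measure.

A polynomial precision is enough for this. For integers $a\ne0$ and $b$ we have $|3a+b\sqrt5|\,|3a-b\sqrt5|\ge1$. Hence values of $Y_m$ belonging to different $m\le n$ are more than $1/(15n)$ apart, and it suffices to know the masses of $P_n^W$ within $1/(30n^2)$.

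\section{Exact likelihood under general weights}

\subsection{A limit theorem for the likelihood ratio}

For a general law there is no formula for $d\mu^l/d\mu^m$. We first replace $\mu^l$ by a mixture of neighboring powers, and then correct the number of terms. Given $\kappa>0$, put
\begin{equation}\label{G}
w(z):=\frac{e^{-\kappa|z|}}{32(1+|z|)^2},\qquad G_u:=\sum_{l\ge0}w(l-u)\mu^l\qquad(u\in\R).
\end{equation}
We have $\sum_{l\in\mathbb{Z}}(1+|l-u|)^{-2}\le4$ and
\[
\frac1{(1+|y|)^2(1+|z|)^2}\le\frac4{(1+|y+z|)^2}\left[\frac1{(1+|y|)^2}+\frac1{(1+|z|)^2}\right].
\]
It follows that
\begin{equation}\label{Gsub}
|G_u|\le1,\qquad G_u*G_v\le G_{u+v}.
\end{equation}

The next lemma is the main step. Its proof has to produce an additive function, and is postponed to Section \ref{secproof}.

\begin{lem}\label{lemmain}
Let $m_n$ be integers and $u_n$ real numbers with $m_n/n\to q>0$ and $u_n/n\to p>0$. Let $r>p\psi^W(q/p)$ and $\kappa>0$. Then there are positive measures $\nu_n$ such that
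\[
\nu_n\le\mu^{m_n},\qquad|\nu_n|\to1,\qquad\nu_n\le e^{nr}G_{u_n}.
\]
\end{lem}

The correction uses a splitting familiar from proofs of the zero--two law.

\begin{lem}\label{lemres}
If $d=0$, then $\psi^W(x)=\infty$ for all $x\ne1$. If $d\ge1$, then $\psi^W$ is finite near $1$, and there are $c\in(0,1)$ and positive measures $\eta_R\le\mu^R$ such that $|\eta_R|\to1$ as $R\to\infty$ and
\begin{equation}\label{res}
\eta_R\le2^R\mu^{R+j}\quad\text{for all }j\in d\mathbb{Z}\text{ with }|j|\le cR.
\end{equation}
\end{lem}

\begin{proof}
If $d=0$, the powers $\mu^m$ are carried by disjoint Borel sets $B_m$. The function $\chi=t\sum_mm1_{B_m}$ is additive and $\chi(W)=t$ a.s. Hence $\psi^W(x)\ge t(x-1)$ for every real $t$.

Let $d\ge1$. Choose $h_0$ with $\sigma_0:=\mu^{h_0}\wedge\mu^{h_0+d}\ne0$, and put $\sigma:=\sigma_0*\sigma_0$ and $h:=2h_0+d$. Then $\sigma$ lies below each of $\mu^{h-d}$, $\mu^h$ and $\mu^{h+d}$. With $k:=\lfloor R/h\rfloor$, define
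\[
\eta_R:=\mu^{R-kh}*\sum_{|\sigma|k/2\le i\le k}\binom ki\,\sigma^i*(\mu^h-\sigma)^{k-i}.
\]
This is part of the binomial expansion of $\mu^R$, and its mass tends to $1$ by the law of large numbers. Take $c:=|\sigma|/(4h)$. If $j\ne0$ is as in (\ref{res}), then $R\ge h$ and $|j|/d\le|\sigma|k/2$. In each term bound $|j|/d$ of the factors $\sigma$ by $\mu^{h\pm d}$, according to the sign of $j$, and bound the remaining factors by $\mu^h$. This gives (\ref{res}).

Finally let $|y|<c$ and choose $j=j_R$ in (\ref{res}) with $j_R/R\to y$. For additive $\chi$ the law of large numbers gives
\[
e^{(R+j)\Lambda(\chi)}\ge2^{-R}\int e^\chi d\eta_R\ge2^{-R}e^{R\,E\chi-o(R)}.
\]
Thus $E\chi-(1+y)\Lambda(\chi)\le\log2$, and $\psi^W$ is finite at $1/(1+y)$.
\end{proof}

\begin{theo}\label{thLR}
Let $W$ have any law, and let $m_n,l_n$ be integers with $m_n/n\to q>0$ and $l_n/n\to p>0$. Put
\[
Z_n:=\frac{d\mu^{l_n}}{d\mu^{m_n}}(Y_{m_n}).
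\]
(i) For every $r<p\psi^W(q/p)$, $Z_n\le e^{-nr}$ with probability tending to $1$.

\noindent(ii) If $q/p$ is interior to the domain of $\psi^W$ and $l_n-m_n\in d\mathbb{Z}$, then
\[
-\frac1n\log Z_n\longrightarrow p\,\psi^W(q/p)\quad\text{in probability.}
\]
\end{theo}

The congruence in (ii) is necessary, since $Z_n=0$ when it fails.

\begin{proof}
(i) Choose an additive $\chi$ with $qE\chi-p\Lambda(\chi)>r$. We have $E[Z_ne^{\chi(Y_{m_n})}]\le e^{l_n\Lambda(\chi)}$. By Markov's inequality, with probability tending to $1$,
\[
\log Z_n\le l_n\Lambda(\chi)-\chi(Y_{m_n})+\sqrt n.
\]
Since $\chi(Y_{m_n})/n\to qE\chi$ in probability, (i) follows.

(ii) By Lemma \ref{lemres} we have $d\ge1$. Fix a small $\eps>0$ and put
\[
R:=\lfloor\eps n\rfloor,\quad m':=m_n-R,\quad l':=l_n-R,\quad r:=(p-\eps)\,\psi^W\!\left(\frac{q-\eps}{p-\eps}\right)+\eps<\infty.
\]
Choose $\kappa$ with $\kappa c\eps>r$. Lemma \ref{lemmain} provides $\nu_n\le\mu^{m'}$ with $|\nu_n|\to1$ and $\nu_n\le e^{nr}G_{l'}$.

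Let $G'$ be the part of the sum $G_{l'}$ where $l-l'\in d\mathbb{Z}$ and $|l-l'|\le cR$. The terms which violate the first condition are singular with respect to $\mu^{m'}$. Those which violate the second have total mass at most $e^{-\kappa cR}$. Therefore $\nu_n':=\nu_n\wedge e^{nr}G'$ has mass at least $|\nu_n|-e^{nr-\kappa cR}$, which tends to $1$.

The measure $\nu_n'':=\nu_n'*\eta_R$ lies below $\mu^{m_n}$ and its mass tends to $1$. Applying (\ref{res}) with $j=l'-l$ to each term of $G'$, we get
\[
\nu_n''\le C_n\mu^{l_n},\qquad C_n:=2^Re^{nr}.
\]
On the set where $d\mu^{l_n}/d\mu^{m_n}<1/(2C_n)$, the density $d\nu_n''/d\mu^{m_n}$ is at most $1/2$. So this set has $\mu^{m_n}$-measure at most $2(1-|\nu_n''|)$. With probability tending to $1$ we thus have
\[
-\frac1n\log Z_n\le r+\eps\log2+\frac{\log2}n.
\]
Let $\eps\to0$. The convex function $\psi^W$ is continuous at $q/p$, and together with (i) this proves (ii).
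\end{proof}

\subsection{The likelihood criterion on a finite set}

The masses of $P_n^W$ at distinct points are independent, so their likelihood ratios multiply. This gives the following corollary.

\begin{cor}\label{corML}
Let $S$ be finite and $d=1$. Let $P,Q$ have full support, with every ratio $Q(j)/P(j)$ interior to the domain of $\psi^W$. For any $P$-design $\mathbf{x}$ and any $Q$-design $\mathbf{y}$,
\[
\frac1n\log\frac{d\Px}{d\Py}(P_n^W)\longrightarrow-\Psi^W(Q,P)\quad\text{in $\Py$-probability.}
\]
\end{cor}

In a parametric model satisfying these conditions, with true parameter $\theta_T$, the criterion given by the exact likelihood is therefore $\theta\mapsto\Psi^W(P_{\theta_T},P_\theta)$. The criterion of \cite{BC} is $\theta\mapsto\phi^W(P_{\theta_T},P_\theta)$. The two differ by the order of two limits. Indeed, by the Besicovitch differentiation theorem, $d\Px/d\Py$ is $\Py$-a.s. the limit as $\eps\to0$ of the ratio of the probabilities of an $\eps$-neighborhood of the observation. In \cite{BC} the limit in $n$ is taken first.

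\subsection{Comparison with the Chernoff function}

Real numbers are called \emph{commensurable} if they are all rational multiples of one number.

\begin{proposition}\label{propcomp}
Let $W$ be standard.

\noindent(i) If the values of $W$ are commensurable, or if some $\mu^m$ is not singular with respect to Lebesgue measure, then $\psi^W=\varphi^W$ on $(0,\infty)$.

\noindent(ii) If $W$ takes finitely many values and they are not commensurable, then $\psi^W(x)>\varphi^W(x)$ at all but finitely many of the points $x>0$ where $\varphi^W$ is finite.
\end{proposition}

\begin{proof}
(i) We show that every additive $\chi$ is linear $\mu$-a.e. In the commensurable case this follows from Section \ref{secadd}.

In the other case $\mu^m$ dominates a nonzero measure with a bounded density, whose convolution square has a continuous density. So $\mu^{2m}$ dominates a positive multiple of Lebesgue measure on a bounded open interval $J$. Then $\chi$ is integrable on $J$, and $\chi(y+z)=\chi(y)+\chi(z)$ a.e. on $J\times J$. Applying $\partial_y-\partial_z$ in the sense of distributions shows that $\chi(y)=ty+b$ a.e. on $J$, for some constants $t,b$. Hence $\chi(y)=ty+kb$ a.e. on $kJ$ for every $k\ge1$. For large $k$ the intervals $kJ$ and $(k+1)J$ overlap, so that $b=0$. Now for $\mu$-a.e. $z$ and every $k$ we have $\chi(z)=\chi(z+y)-\chi(y)$ for a.e. $y\in kJ$. Choosing $k$ so large that $kJ$ and $kJ-z$ overlap gives $\chi(z)=tz$.

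(ii) There is a $\mathbb{Q}$-linear map $\chi$ which is not proportional to the identity on the support of $W$. After subtracting a multiple of the identity we may assume that $E\chi=0$. Every interior point of the domain of $\varphi^W$ can be written $x=M'(t)$. Insert the additive function $z\mapsto tz+\eps\chi(z)$ in (\ref{psi}). At $\eps=0$ we obtain $\varphi^W(x)$, and the derivative in $\eps$ is
\[
-e^{-M(t)}E\left[\chi(W)e^{tW}\right].
\]
The expectation is a nonzero exponential sum in $t$, so it has finitely many real zeros. For all other $t$ we get $\psi^W(x)>\varphi^W(x)$.
\end{proof}

\section{Bahadur slope of arbitrary tests for weighted data}

Let $P$ and $Q$ be equivalent probability measures on $S$. We test H0, that the points form a $P$-design, against H1, that they form a $Q$-design. Large values of a statistic $T$ are significant. Its attained level relative to a $P$-design $\mathbf{x}$ is
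\[
L_n^{\mathbf{x}}:=\Px(T_n\ge t)\big|_{t=T_n(P_n^W)}.
\]
The \emph{slope} $e_T$ is the supremum of the numbers $2r$ such that
\[
\Py\left(L_n^{\mathbf{x}}\le e^{-nr}\right)\to1
\]
for every $P$-design $\mathbf{x}$ and every $Q$-design $\mathbf{y}$. We count slopes positively and put the null distribution in the second argument of a divergence, as in the large deviation principle of \cite[Lemma 3.1]{BC}. With these conventions the slope considered in \cite[Section 4]{BC} reads $2\phi^W(Q,P)$.

\begin{theo}\label{thB}
For any law of $W$ and any equivalent $P,Q$,
\[
\sup_Te_T=2\Psi^W(Q,P),
\]
the supremum being over all statistics. Moreover there are a $P$-design $\mathbf{x}$ and a $Q$-design $\mathbf{y}$ such that, for every statistic and every $r>\Psi^W(Q,P)$,
\begin{equation}\label{strong}
\Py\left(L_n^{\mathbf{x}}\le e^{-nr}\right)\to0.
\end{equation}
\end{theo}

\begin{proof}
Write $\Psi:=\Psi^W(Q,P)$. Choose a countable base of open balls with $P$-null boundaries, and let $\mathcal{P}_k$ consist of the cells of positive mass of the partition generated by the first $k$ balls. Put
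\[
\Psi_k:=\sum_{A\in\mathcal{P}_k}P(A)\,\psi^W\!\left(\frac{Q(A)}{P(A)}\right).
\]
Jensen's inequality gives $\Psi_k\le\Psi$. Martingale convergence, lower semicontinuity and Fatou's lemma then give $\Psi_k\to\Psi$.

\emph{Lower bound.} Fix $k$ and additive functions $\chi_A$ with $\Lambda(\chi_A)<\infty$, and define
\begin{equation}\label{stat}
T_n:=\frac1n\sum_{A\in\mathcal{P}_k}\sum_{x\in A}\chi_A\left(nP_n^W(\{x\})\right).
\end{equation}
The inner sums are finite because $\chi_A(0)=0$. By additivity, whatever the ties in the design,
\[
nT_n=\sum_A\ \sum_{i:\,x_{i,n}\in A}\chi_A(W_i)\quad\text{a.s.}
\]
Under any $Q$-design, $T_n$ therefore tends in probability to $\sum_AQ(A)E\chi_A$. Under any $P$-design, $n^{-1}\log Ee^{nT_n}\to\sum_AP(A)\Lambda(\chi_A)$. Markov's inequality yields
\[
e_T\ge2\sum_A\left[Q(A)E\chi_A-P(A)\Lambda(\chi_A)\right].
\]
Optimizing over the $\chi_A$ gives $\sup_Te_T\ge2\Psi_k$, and we let $k\to\infty$.

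\emph{Upper bound.} It suffices to prove (\ref{strong}) when $\Psi<\infty$. If $Q=P$, take $\mathbf{x}=\mathbf{y}$. Otherwise Lemma \ref{lemres} shows that $d\ge1$ and that $1$ is interior to the domain of $\psi^W$.

Fix $k\ge2$, pick a point $x_A$ in each $A\in\mathcal{P}_k$, and put
\[
q_A:=Q(A),\qquad p_A:=\left(1-\frac1k\right)P(A)+\frac1kQ(A).
\]
The ratio $q_A/p_A$ is either $1$ or strictly between $1$ and $Q(A)/P(A)$. It is thus interior to the domain of $\psi^W$. The map $p\mapsto p\psi^W(q/p)$ is convex and vanishes at $p=q$, so
\[
\sum_Ap_A\psi^W(q_A/p_A)\le\Psi_k\le\Psi.
\]
Choose integers $m_A\sim nq_A$ and $l_A\sim np_A$, both families summing to $n$, with $l_A-m_A\in d\mathbb{Z}$. This is possible: once the congruence holds for all cells but one, it holds for the last. Let $\mathbf{y}$ and $\mathbf{x}$ repeat each $x_A$ respectively $m_A$ and $l_A$ times. By Theorem \ref{thLR} and independence,
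\[
\Py\left(\frac{d\Px}{d\Py}<e^{-n(\Psi+1/k)}\right)\to0.
\]

For each point of $S$ the diameter of its cell tends to $0$ as $k\to\infty$. Hence $\sum_Aq_A\delta_{x_A}\to Q$ and $\sum_Ap_A\delta_{x_A}\to P$ weakly. Letting $k=k(n)$ tend to infinity slowly enough, we obtain a $P$-design and a $Q$-design for which
\[
\Py\left(\frac{d\Px}{d\Py}<e^{-n(\Psi+\eps)}\right)\to0\quad\text{for every }\eps>0.
\]
We conclude by the change of measure argument of \cite{Ragha}. The event $D_n:=\{L_n^{\mathbf{x}}\le e^{-nr}\}$ satisfies $\Px(D_n)\le e^{-nr}$. Therefore $\Py(D_n)\le o(1)+e^{n(\Psi+\eps-r)}$, which tends to $0$ when $\eps<r-\Psi$.
\end{proof}

When the $\chi_A$ are linear, (\ref{stat}) is the integral of a simple function against $P_n^W$, which is a continuous functional in the sense of \cite{BC}. For standard $W$ the same proof shows that such statistics guarantee every slope below $2\phi^W(Q,P)$.

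\begin{cor}
Let $W$ be standard and let $S$ have at least two points. The value $2\phi^W(Q,P)$ is the optimal slope among all statistics, for all equivalent $P$ and $Q$, if and only if $\psi^W=\varphi^W$ on $(0,\infty)$. This holds if $W$ has a density or commensurable values. If $W$ takes finitely many values, it holds only if they are commensurable.
\end{cor}

\begin{proof}
Suppose that $\psi^W(x)>\varphi^W(x)$. On two points take $P=(\eps,1-\eps)$ and $Q=(\eps x,1-\eps x)$. For small $\eps$, $\phi^W(Q,P)$ is finite and smaller than $\Psi^W(Q,P)$. The rest follows from Theorem \ref{thB} and Proposition \ref{propcomp}.
\end{proof}

For the weights of Section \ref{secMammen} the optimal slope is infinite for all $Q\ne P$, whereas $2\phi^W(Q,P)$ can be arbitrarily small.

\begin{rem}
The slope is a guarantee over all designs, and the designs in (\ref{strong}) have many ties. On a continuous space Theorem \ref{thB} gives no upper bound for a test which is only required to work on designs without ties. In the setting of Corollary \ref{corML} there is no such reservation: the last step of the proof gives (\ref{strong}) for every pair of designs.
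\end{rem}

\section{Weights with a prescribed divergence}

In this section $I\subset(0,\infty)$ is a compact interval with $1$ in its interior, $D:=\log I$, and $\|\cdot\|$ is the norm of $C^1(D)$. The construction rests on the fact that the functions $\psi$ add up when integer variables are combined with rationally independent coefficients.

\begin{lem}\label{lemsum}
Let $V_j$ be independent, bounded, nonconstant integer variables with $\Pr(V_j=0)>0$ and $\sum_j\Pr(V_j\ne0)<\infty$. Let the $a_j$ be linearly independent over $\mathbb{Q}$, and let $W=\sum_ja_jV_j$. Then $\psi^W=\sum_j\psi^{V_j}$.
\end{lem}

\begin{proof}
Almost surely only finitely many $V_j$ are nonzero, so $W$ is discrete. By Section \ref{secadd} the variables $\chi(W)$ are exactly the integrable sums $\sum_jt_jV_j$, and
\begin{equation}\label{psiV}
\psi^{V_j}(x)=\sup_t\left\{xtEV_j-\log Ee^{tV_j}\right\}.
\end{equation}
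Finite sums give $\psi^W\ge\sum_j\psi^{V_j}$. Conversely, considering the events on which exactly one $V_j$ is nonzero, we see that
\[
E|\chi(W)|\ge\prod_i\Pr(V_i=0)\sum_j|t_j|E|V_j|.
\]
The product is positive, so the series converges. Independence, and Jensen's inequality applied to $\sum_{j>k}t_jV_j$, give
\[
xE\chi-\Lambda(\chi)\le\sum_{j\le k}\psi^{V_j}(x)+(x-1)\sum_{j>k}t_jEV_j.
\]
Let $k\to\infty$.
\end{proof}

Let $V$ be a nonconstant integer variable with mean $m>0$ and everywhere finite cumulant generating function $M_V$. Assume that $mI$ is contained in the range of $M_V'$. By (\ref{psiV}), $\psi^V$ is smooth on $I$, and $(\psi^V)'(x)=mt$ when $M_V'(t)=mx$. In particular $(\psi^V)'(1)=0$ and $(\psi^V)''(1)=m^2/\Var V$. We define the \emph{profile} of $V$ by
\[
g_V(y):=\frac d{dy}\left[(\psi^V)'(e^y)\right]=e^y(\psi^V)''(e^y),\qquad y\in D.
\]
We call $V$ a \emph{block} if in addition it is bounded and $\Pr(V=0)>0$.

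\begin{lem}\label{lemapprox}
There is a constant $C$, depending only on $I$, with the following property. For every positive $g\in C^1(D)$ and every $\eps>0$ there are finitely many blocks $V_j$ with
\[
\Big\|g-\sum_jg_{V_j}\Big\|<\eps,\qquad\sum_j\Pr(V_j\ne0)\le C\|g\|.
\]
\end{lem}

\begin{proof}
We first build profiles which resemble indicators of intervals. For an integer $L\ge2$ and $\beta>0$ let
\[
F(t):=e^t-e^{-Lt}+e^{L(t-\beta)},\qquad H_{L,\beta}(y):=F^{-1}(e^y).
\]
The map $F$ is an increasing diffeomorphism of $\R$. As $L\to\infty$ it tends to $-\infty$ for $t<0$, to $e^t$ for $0<t<\beta$, and to $+\infty$ for $t>\beta$. Hence
\begin{equation}\label{ramp}
H_{L,\beta}(y)\to\min(\max(y,0),\beta),
\end{equation}
and by monotonicity the convergence is locally uniform.

Given $h>0$ and $a\in\R$, put $t_0:=F^{-1}(e^{-a})$ and $\lambda:=he^a$. Let $V:=N_1-LN_2+LN_3$, where the $N_i$ are independent Poisson variables with respective means
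\[
\lambda e^{t_0},\qquad\frac\lambda Le^{-Lt_0},\qquad\frac\lambda Le^{L(t_0-\beta)}.
\]
Then $M_V'(t)=\lambda F(t+t_0)$ and $EV=h$, so that
\begin{equation}\label{profile}
g_V(y)=hH_{L,\beta}'(y-a).
\end{equation}
We have $e^{t_0}+e^{L(t_0-\beta)}=e^{-a}+e^{-Lt_0}$. The sum $e^{t_0}+e^{L(t_0-\beta)}+e^{-Lt_0}$ is therefore at most $e^{-a}+2$ if $t_0\ge0$, and at most $4$ if $t_0<0$. In both cases
\begin{equation}\label{cost}
\Pr(V\ne0)\le E(N_1+N_2+N_3)\le h(1+4e^a).
\end{equation}

Now extend $g$ to a nonnegative $C^1$ function supported in $D+[-1,1]$, with $\int|g'|\le C'\|g\|$, where $C'$ depends only on $I$. We make five successive approximations, each with error less than $\eps/5$ in $C^1(D)$.

First, replace $g$ by $\zeta*g$, where $\zeta$ is a smooth probability density supported in a small subinterval of $[-1,1]$ around $0$. From now on $\zeta$ is fixed.

Second, replace $\zeta*g$ by $\zeta*v$, where $v$ is the step function obtained by sampling $g$ on a fine grid. The total variation of $v$ is at most that of $g$. Decomposing its level sets into intervals gives a finite sum
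\[
v=\sum_ih_i1_{[a_i,a_i+\beta_i)},\qquad h_i>0,\qquad\sum_ih_i\le C'\|g\|,\qquad a_i\in D+[-1,1].
\]

Third, replace each indicator by $H_{L,\beta_i}'(\cdot-a_i)$ with $L$ large. This is legitimate because, by (\ref{ramp}), $\zeta*H_{L,\beta}'=\zeta'*H_{L,\beta}$ tends to $\zeta*1_{[0,\beta)}$ in $C^1$ on compact sets.

Fourth, replace the convolution of each of these smooth functions with $\zeta$ by a finite convex combination of its translates. We now have a finite sum of profiles (\ref{profile}), with $a\in D+[-2,2]$ and with the $h$'s summing to at most $C'\|g\|$. By (\ref{cost}) the required bound on the probabilities holds.

Fifth, replace each Poisson variable by a binomial variable with the same mean and a large number of trials. The bound (\ref{cost}) is preserved. The cumulant generating functions converge locally uniformly with all their derivatives. Hence the new variables are eventually blocks, and their profiles converge in $C^1(D)$.
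\end{proof}

\begin{theo}\label{thU}
Let $\varphi\in C^3(I)$ satisfy $\varphi(1)=\varphi'(1)=0$, $\varphi''>0$ on $I$, and $\varphi''(1)>1$. Then there is a bounded, discrete, standard weight $W$ with period $1$ such that $\psi^W=\varphi$ on $I$.
\end{theo}

\begin{proof}
Put $g_0(y):=e^y\varphi''(e^y)$. Given a positive $g_i\in C^1(D)$, choose $\eps_i>0$ smaller than both $2^{-i}$ and $\frac12\min g_i$. Apply Lemma \ref{lemapprox} to $g_i-2\eps_i$ with error $\eps_i$, and let $g_{i+1}$ be $g_i$ minus the sum of the profiles obtained. Then $g_{i+1}>0$ and $\|g_{i+1}\|\le3\eps_i$, so the procedure can be iterated.

List all the blocks so produced as $V_1,V_2,\dots$, and take them independent. Then $\sum_j\Pr(V_j\ne0)<\infty$ and $\sum_jg_{V_j}=g_0$ uniformly on $D$. Integrating twice from $x=1$ gives
\[
\sum_{j\ge1}\psi^{V_j}=\varphi\quad\text{on }I.
\]

It remains to fit the mean and the variance. Since $\sum_j(EV_j)^2/\Var V_j=\varphi''(1)>1$, the partial sum up to some index $k$ exceeds $1$. Take $a_j=EV_j/\Var V_j$ for $j\le k$ and $a_j=0$ for $j>k$. Then $W':=\sum_{j\ge1}a_jV_j$ satisfies $EW'>0$ and $(EW')^2>\Var W'$. Perturb the $a_j$ one after the other, avoiding a countable set at each step, so that they become linearly independent over $\mathbb{Q}$. If the perturbations are small enough, $\sum_j|a_j|\sup|V_j|$ is finite and the two strict inequalities persist.

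Choose a large $a_0$ outside the rational span of the $a_j$. Let $V_0$ be an independent symmetric variable in $\{-1,0,1\}$ with
\[
\Pr(V_0\ne0)=\frac{(EW')^2-\Var W'}{a_0^2}<1.
\]
Since $EV_0=0$, (\ref{psiV}) gives $\psi^{V_0}=0$. The variable $W:=(W'+a_0V_0)/EW'$ is bounded and has mean and variance $1$. It has an atom at $0$, so $d=1$. Lemma \ref{lemsum} gives $\psi^W=\varphi$ on $I$.
\end{proof}

For this weight the optimal slope is $2\phi(Q,P)$ whenever $dQ/dP$ takes its values in $I$. On a finite set, $\phi$ is also the limit criterion of the exact likelihood whenever the ratios are interior to $I$. The inequality $\varphi''(1)\ge1$ is necessary, because $\psi^W\ge\varphi^W$. Requiring it to be strict costs only a constant factor, which does not change a minimum divergence estimator.

\begin{rem}
Theorem \ref{thU} applies to $c\varphi_\gamma$ for all $c>1$ and $1<\gamma<2$. No such function agrees near $1$ with a Chernoff function. Indeed the natural exponential family of the weight would have a variance function proportional to $x^{2-\gamma}$, and power variance functions with exponent in $(0,1)$ do not exist \cite{Jorgensen}. This is the range of indices left out in \cite{B21}.
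\end{rem}

\section{Proof of Lemma \ref{lemmain}}\label{secproof}

We regard the entropy rate relative to $G$ as a convex function of the intensity of the summands. A subgradient of this function will be the required additive function. Throughout, $\kappa$ is fixed.

\medskip\noindent\emph{Step 1. Entropy bounds.} For a probability measure $\alpha$ on $\R$ put
\[
K(\alpha,u):=\int\log\frac{d\alpha}{dG_u}\,d\alpha\in[0,\infty],
\]
the value being $\infty$ unless $\alpha\ll G_u$. We use three inequalities:
\begin{gather}
K(\alpha*\beta,u+v)\le K(\alpha,u)+K(\beta,v),\label{K1}\\
K\Big(\sum_it_i\alpha_i,u\Big)\le\sum_it_iK(\alpha_i,u)\le K\Big(\sum_it_i\alpha_i,u\Big)+\sum_it_i\log\frac1{t_i},\label{K2}\\
K(\alpha,u)\le KL(\alpha,\mu^l)+\log32+(\kappa+2)|l-u|.\label{K3}
\end{gather}
The first follows from the data processing inequality and (\ref{Gsub}). In the second, $\bar\alpha=\sum_it_i\alpha_i$ is a countable mixture; the middle term exceeds the left one by $\sum_it_iKL(\alpha_i,\bar\alpha)$, and $\alpha_i\le\bar\alpha/t_i$. The third follows from $G_u\ge w(l-u)\mu^l$.

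Let $\pi_l$ be the probability weights on $\{0,1,\dots\}$ proportional to $(1+l)^{-3}$, with mean $\bar l\in(0,\infty)$, and put
\[
\rho:=\sum_{l\ge0}\pi_l\mu^l.
\]
Since $\pi_i\pi_j\le8\pi_{i+j}(\pi_i+\pi_j)$, we have $\rho*\rho\le16\rho$. The class $\mathcal{C}$ of probability measures with bounded density with respect to $\rho$ is therefore closed under convolution, and it contains $\mu$. By (\ref{K2}) and (\ref{K3}), $K(\rho,0)<\infty$. If $\alpha\in\mathcal{C}$, then $\rho$ is a two-term mixture in which $\alpha$ has weight $1/\|d\alpha/d\rho\|_\infty$. So (\ref{K2}) gives
\begin{equation}\label{K4}
K(\alpha,0)\le\|d\alpha/d\rho\|_\infty\,(K(\rho,0)+\log2).
\end{equation}

\medskip\noindent\emph{Step 2. The entropy rate.} Fix $\alpha_1,\dots,\alpha_k\in\mathcal{C}$, a vector $c\in(0,\infty)^k$ and $b\in\R$. For a vector $j$ of nonnegative integers write $\alpha^j:=\alpha_1^{j_1}*\dots*\alpha_k^{j_k}$ and $f(j,u):=K(\alpha^j,u)$. By Step 1, $f$ is subadditive and $0\le f(z)\le C(1+|z|)$. In what follows $N$ tends to infinity through real values.

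Let $z_N$ and $z_N'$ be two families of arguments with $z_N/N\to(c,b)$ and $z_N'/N\to(c,b)$. Fix $\eps\in(0,1)$ and then a large $N'$. Since all $c_i$ are positive, for large $N$ we can write
\[
z_N=\lfloor(1-\eps)N/N'\rfloor\,z_{N'}'+z'',
\]
where the first $k$ coordinates of $z''$ are nonnegative integers and $|z''|\le C'\eps N$, with $C'$ depending only on $(c,b)$. Subadditivity gives
\[
\limsup_N\frac{f(z_N)}N\le\frac{f(z_{N'}')}{N'}+CC'\eps.
\]
Take the lower limit in $N'$ and let $\eps\to0$. It follows that $f(z_N)/N$ has a limit, which is the same for all such families.

Next let $J_N$ be random vectors of nonnegative integers with $J_N/N\to c$ in $L^1$. Then $f(J_N,Nb)/N$ tends to this limit in probability, and in $L^1$ by the linear bound on $f$. The entropy of $J_N$ is $O(\log N)$, because $E|J_N|=O(N)$. By (\ref{K2}), $N^{-1}K(E\alpha^{J_N},Nb)$ has the same limit.

Take in particular independent Poisson coordinates with means $Nc_i$. Then $E\alpha^{J_N}=\Pi_{N\lambda}$, where $\lambda=\sum_ic_i\alpha_i$ and $\Pi_\lambda:=e^{-|\lambda|}\sum_{j\ge0}\lambda^j/j!$ is the compound Poisson law. Thus the limit depends only on $\lambda$ and $b$. We denote it $U(\lambda,b)$. We have shown that for all $J_N$ as above, random or not,
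\begin{equation}\label{shape}
\frac1NK\left(E\alpha^{J_N},Nb\right)\longrightarrow U\Big(\sum_ic_i\alpha_i,\,b\Big).
\end{equation}
Identifying $\lambda$ with its density, $U$ is defined on the cone $L_+^\infty(\rho)\times\R$; the case $\lambda=0$ corresponds to $k=0$.

\medskip\noindent\emph{Step 3. Properties of $U$.} The Poisson form of (\ref{shape}) and (\ref{K1}) show that $U$ is positively homogeneous and subadditive, hence convex, and that
\begin{equation}\label{inf}
U(\lambda,b)=\inf_{N>0}\frac1NK(\Pi_{N\lambda},Nb).
\end{equation}
Using deterministic $J_N$ in (\ref{shape}), together with Step 1, we get
\begin{align}
U(\lambda,b)&\le\|d\lambda/d\rho\|_\infty(K(\rho,0)+\log2)+(\kappa+2)|b|,\label{U1}\\
U(\nu,1)&\le KL(\nu,\mu)\qquad\text{for }\nu\in\mathcal{C}.\label{U2}
\end{align}
Since $(\alpha*\beta)^j=\alpha^j*\beta^j$, the same choice gives the identity
\begin{equation}\label{U3}
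U(\lambda+t\,\alpha*\beta,b)=U(\lambda+t\alpha+t\beta,b)\qquad\text{for }\alpha,\beta\in\mathcal{C},\ t>0.
\end{equation}
Put $a:=q/\bar l$. Then $\Pi_{Na\rho}=E\mu^{J_N}$, where $J_N$ is a compound Poisson integer with $J_N/N\to q$ in $L^1$. Hence
\begin{equation}\label{U4}
U(a\rho,p)=U(q\mu,p).
\end{equation}

Finally, let $B_i$ be Borel sets decreasing to the empty set, and let $\lambda_i:=a(1\pm1_{B_i})\rho$ with either sign. For fixed $N$, $\Pi_{N\lambda_i}$ tends to $\Pi_{Na\rho}$ in total variation. It is bounded by $e^{2Na}\Pi_{2Na\rho}$, and $K(\Pi_{2Na\rho},Nb)<\infty$. Dominated convergence with respect to the finite measure $G_{Nb}$ gives $K(\Pi_{N\lambda_i},Nb)\to K(\Pi_{Na\rho},Nb)$. By (\ref{inf}),
\begin{equation}\label{U5}
\limsup_iU(\lambda_i,b)\le U(a\rho,b).
\end{equation}

\medskip\noindent\emph{Step 4. The additive function.} The point $(a\rho,p)$ is interior to the cone, and by (\ref{U1}) $U$ is bounded near it. By the Hahn--Banach theorem $U$ has a continuous subgradient there. In view of homogeneity, this means that there are $\ell\in L^\infty(\rho)^*$ and $s\in\R$ such that
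\begin{equation}\label{subgr}
\ell(\lambda)-sb\le U(\lambda,b)\ \text{ on the cone},\qquad\ell(a\rho)-sp=U(a\rho,p).
\end{equation}
Combining (\ref{subgr}) with (\ref{U5}) for both signs gives $\ell(1_{B_i}\rho)\to0$. The bounded set function $B\mapsto\ell(1_B\rho)$ is therefore countably additive, and it vanishes on $\rho$-null sets. By the Radon--Nikodym theorem and the continuity of $\ell$, there is a Borel $\chi\in L^1(\rho)$ with $\ell(\lambda)=\int\chi\,d\lambda$.

Let $\alpha,\beta\in\mathcal{C}$ and $\xi:=\alpha*\beta-\alpha-\beta$. For small $t>0$ apply (\ref{U3}) with $\lambda=a\rho-t\alpha-t\beta$, and again with $\lambda=a\rho-t\,\alpha*\beta$. We get $U(a\rho\pm t\xi,p)=U(a\rho,p)$. By (\ref{subgr}) it follows that $\ell(\xi)=0$, that is,
\[
\iint\left[\chi(y+z)-\chi(y)-\chi(z)\right]\alpha(dy)\beta(dz)=0.
\]
The integrand belongs to $L^1(\rho\otimes\rho)$, since $\rho*\rho\le16\rho$. Taking for $\alpha$ and $\beta$ normalized restrictions of $\rho$, we see that its integral over every measurable rectangle is zero. It therefore vanishes $\rho\otimes\rho$-a.e. All powers of $\mu$, including $\delta_0$, are absolutely continuous with respect to $\rho$. So $\chi(0)=0$, and by induction $\chi$ is additive.

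For $t>0$ let $\nu$ be the probability measure proportional to $e^{\min(\chi,t)}\mu$. By (\ref{subgr}) and (\ref{U2}),
\[
s\ge\int\chi\,d\nu-KL(\nu,\mu)\ge\log Ee^{\min(\chi(W),t)}.
\]
Letting $t\to\infty$ gives $s\ge\Lambda(\chi)$. By additivity $\int\chi\,d\rho=\bar l\,E\chi$. With (\ref{U4}) and (\ref{subgr}) we conclude that
\begin{equation}\label{dual}
U(q\mu,p)=qE\chi-ps\le qE\chi-p\Lambda(\chi)\le p\,\psi^W(q/p).
\end{equation}

\medskip\noindent\emph{Step 5. From entropy to domination.} Choose $r'$ with $p\psi^W(q/p)<r'<r$. By (\ref{shape}) and (\ref{dual}) there is an integer $h\ge1$ such that
\[
K(\mu^h,v)<hr'/q,\qquad v:=hp/q.
\]
Let $g:=d\mu^h/dG_v$, and write $m_n=kh+j$ with $0\le j<h$. Restrict the product of $k$ copies of $\mu^h$ to the set
\[
\Big\{(y_1,\dots,y_k):\ \prod_{i=1}^kg(y_i)\le e^{nr'}\Big\},
\]
and let $\tilde\nu_n$ be the image of this restriction under summation. The function $\log g$ is $\mu^h$-integrable with mean $K(\mu^h,v)$, and $k/n\to q/h$. The law of large numbers thus gives $|\tilde\nu_n|\to1$. Moreover $\tilde\nu_n\le\mu^{kh}$, and by (\ref{Gsub})
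\[
\tilde\nu_n\le e^{nr'}(G_v)^k\le e^{nr'}G_{kv}.
\]
Since $u_n-kv=o(n)$ and $j$ is bounded, (\ref{G}) gives $\mu^j\le e^{o(n)}G_{u_n-kv}$. Hence $\nu_n:=\tilde\nu_n*\mu^j$ satisfies $\nu_n\le\mu^{m_n}$, $|\nu_n|\to1$, and $\nu_n\le e^{nr}G_{u_n}$ for all large $n$. Setting $\nu_n=0$ for the remaining $n$ completes the proof.\qed

\end{document}
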